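# The Optimal Approximation Ratio of Graph Neural Networks with Random Features for Dominating Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, how well graph neural networks (GNNs) with random node features can approximate the minimum dominating set problem on graphs of maximum degree $\Delta$. Sato, Yamada, and Kashima obtained the ratio $\Delta+1$ with degree features and $(\Delta+1)/2$ with coloring features, and later $\ln\Delta+O(1)$ with random features. We prove that the optimal ratio with random features is
$$\ln\Delta-\ln\ln\ln\Delta\pm O(1).$$
Networks that aggregate their neighbors as a set already attain this ratio. The lower bound is unconditional. It holds for every depth and width, even with port numbers and a 2-coloring. The upper bound also gives a randomized polynomial-time $(\ln k-\ln\ln\ln k+O(1))$-approximation for $k$-set cover.

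## 1 Introduction

A GNN labels each node after a fixed number of message-passing rounds, so one network applies to graphs of every size. When the labels encode a solution to a combinatorial problem, the best approximation ratio over all parameters measures the capability of the model.

Sato, Yamada, and Kashima [23] began the study of this ratio by matching classes of GNNs with classes of distributed local algorithms. For the minimum dominating set problem, they obtained the ratio $\Delta+1$ with degree features and $(\Delta+1)/2$ with a weak 2-coloring. They later showed that independent random features give $H_{\Delta+1}+\varepsilon$, where $H_k$ is the $k$-th harmonic number [24]. This is the ratio of the greedy algorithm. To our knowledge it is the best published ratio for GNNs, and the published polynomial-time algorithms improve on it only by a constant [8, 9]. The lower bound quoted in [24] is the NP-hardness of $\ln\Delta-O(\ln\ln\Delta)$ [7, 25].

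This leaves open whether GNNs can beat the greedy ratio by an unbounded amount, and by how much. We show that they can, and that the largest possible saving is $\ln\ln\ln\Delta\pm O(1)$. Our contributions are the following.

- We construct GNNs with random features that achieve the ratio $\ln\Delta-\ln\ln\ln\Delta+O(1)$.
- We prove that, for large $\Delta$, no GNN with random features, and no randomized local algorithm, has a ratio below $\ln\Delta-\ln\ln\ln\Delta-5$.
- We obtain the same upper bound for the polynomial-time approximability and the integrality gap of set cover with sets of bounded size.

## 2 Related Work

### 2.1 Graph Neural Networks

The closest works are [23] and [24]. The network in [24] simulates the local greedy algorithm of Nguyen and Onak [21]. Loukas [18] derived limits on depth and width from distributed computing. Random features make GNNs universal on graphs of a fixed size [1], but Nerem et al. [20] showed that this fails uniformly over sizes. Le and Weber [17] also compile local algorithms into networks with random features. Our simulation step (Theorem 1) is of this known kind. The new parts are the analysis of the simulated algorithm and the matching lower bound.

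### 2.2 Distributed Local Algorithms

Kuhn, Moscibroda, and Wattenhofer [16] obtained the ratio $O(\log\Delta)$ by solving a linear program (LP) locally and rounding it at random. Our algorithm repeats this procedure on the nodes that remain. Constant ratios are known on restricted classes, such as graphs with an excluded minor [2].

Gamarnik and Sudan [11] proved lower bounds for local algorithms by comparing correlated runs. Rahman and Virág [22] used many runs, Bresler and Huang [6] treated constraints of large arity, and Huang and Sellke [12] arranged the runs in a tree. Gamarnik [10] pointed out the consequences of such arguments for GNNs. Our lower bound combines a tree of runs with a version of the edge–vertex entropy inequality [3, 4]. Its new ingredients are the hard graphs and the choice of correlations.

### 2.3 Set Cover

The ratio $H_k$ for sets of size at most $k$ is due to Johnson [14] and Lovász [19], and Lovász proved it relative to the LP optimum. Duh and Fürer [8] reached $H_k-1/2$, and Fürer and Yu [9] reached $H_k-0.6402+\Theta(1/k)$. Both use local search, whereas we analyze dual LP solutions. The form of our potential function was suggested by Körner's graph entropy [15].

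## 3 Preliminaries

### 3.1 Problem Setting

**Notation.** Let $G=(V,E)$ be a finite simple graph, $N[v]$ the closed neighborhood of $v$, and $\mathrm{OPT}(G)$ the minimum size of a dominating set. For a vector $y$, write $y(B)=\sum_{v\in B}y_v$. A *fractional cover* of $U\subseteq V$ is a vector $y\in\mathbb R_{\ge0}^V$ with $y(N[e])\ge1$ for all $e\in U$. The least possible weight $y(V)$ is denoted by $\tau^*(U)$. Thus $\tau^*(V)\le \mathrm{OPT}(G)$.

**Assumption 1 (Bounded-Degree Graphs).** Inputs belong to the class $\mathcal F(\Delta)$ of graphs with maximum degree at most $\Delta$. A network may depend on $\Delta$, but not on the input.

**Assumption 2 (Random Node Features).** Each node receives its degree and an independent sample from a distribution chosen with the network. The upper bound uses a uniform distribution on a finite set. The lower bound allows any distribution.

**Approximation Ratio.** A network or algorithm has ratio $\rho$ if, for every $G\in\mathcal F(\Delta)$ and every consistent port numbering, its output $D$ is always a dominating set and $\mathbb E|D|\le\rho\,\mathrm{OPT}(G)$. If a coloring is supplied, this must hold for every valid coloring, as in [23]. For a class $\mathcal N$ of networks, $\rho_{\mathcal N}(\Delta)$ is the infimum of the achievable ratios.

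For a fixed network, $|D|$ has variance $O(|V|)$, while $\mathrm{OPT}(G)\ge|V|/(\Delta+1)$. Hence, on large graphs, guarantees in expectation and with high probability agree up to $o(1)$.

### 3.2 Known Model Classes

We use the classes of [23]. A layer of an **SB-GNN** sees the set of neighboring embeddings, and a layer of an **MB-GNN** sees their multiset. A layer of a **VV$_{\rm C}$-GNN** also sees the port numbers at both ends of each incident edge. Here a consistent port numbering is an ordering of the incident edges at every node. **CPNGNNs** are VV$_{\rm C}$-GNNs built from concatenation and ReLU layers.

For bounded degrees and finitely many feature values, each of the first three classes computes exactly the labelings computed by deterministic constant-round algorithms with the same form of communication [23, Theorem 1]. Under the same conditions, CPNGNNs compute everything that VV$_{\rm C}$-GNNs compute [23, Theorem 3].

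## 4 GNNs with Randomized Local Algorithms

A *randomized local algorithm* runs for a number of rounds depending only on $\Delta$, using port numbers and independent randomness at the nodes. We call it *finitary* if each node makes a bounded number of random choices, each among a bounded number of options.

**Theorem 1.** *Every network in the four classes above is a randomized local algorithm. Conversely, if a finitary randomized local algorithm has ratio $\rho$, then for every $\varepsilon>0$ each class contains a network with ratio $\rho+\varepsilon$.*

Appendix A contains the proofs of this and all later statements.

## 5 Optimal Ratio for the Minimum Dominating Set Problem

**Theorem 2 (Main theorem).** *There are absolute constants $C$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, and let $\mathcal N$ be the class of SB-GNNs, MB-GNNs, VV$_{\rm C}$-GNNs, or CPNGNNs with random features. Then*
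$$\ln\Delta-\ln\ln\ln\Delta-5\ \le\ \rho_{\mathcal N}(\Delta)\ \le\ \ln\Delta-\ln\ln\ln\Delta+C .$$
*The same bounds hold if the features include a weak 2-coloring, or if the inputs are bipartite and the features include a 2-coloring.*

Theorem 2 follows from Theorems 1, 3, and 5.

### 5.1 Ratios that GNNs Can Achieve

Put
$$k=\Delta+1,\qquad T=\ln k,\qquad L=\ln T,\qquad J=\lfloor\ln(q_0L)\rfloor,$$
where $q_0>0$ is a small absolute constant.

> **Algorithm 1: Repeated rounding**
>
> 1. Set $U\leftarrow V$ and $D\leftarrow\emptyset$.
> 2. Run one phase of length $T-J$, followed by $J$ phases of length $1$. In each phase:
>    - Compute a fractional cover $y$ of the current $U$ with weight at most $(1+1/T)\tau^*(U)$.
>    - Give each node $v$ a Poisson clock of rate $y_v$. Whenever it rings, add $v$ to $D$ and delete each $e\in N[v]\cap U$ from $U$ independently with probability $1/y(N[e])$.
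> 3. Return $D\cup U$.

**Theorem 3.** *For large $\Delta$, Algorithm 1 can be implemented as a finitary randomized local algorithm. It returns a dominating set of expected size at most $(\ln k-\ln\ln\ln k+O(1))\,\tau^*(V)$.*

Every node leaves $U$ at rate exactly $1$. Keeping the first cover throughout would cost about $\tau^*(V)$ per unit of time. We show that, with new covers, the last $J$ phases together cost only $O(\tau^*(V))$.

The idea is that a large LP value for the remaining nodes gives a large dual solution. Its conditional expectations are martingales whose sum over any neighborhood never exceeds $1$. We prove that the random deletions would nevertheless push this sum above $1$ with positive probability.

The analysis uses no property of neighborhoods except their size.

**Corollary 4.** *Unweighted set cover with sets of size at most $k$ has a randomized polynomial-time algorithm whose expected cost is at most $\ln k-\ln\ln\ln k+O(1)$ times the LP optimum.*

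### 5.2 Ratios that GNNs Cannot Achieve

**Theorem 5.** *For all sufficiently large $\Delta$, every randomized local algorithm has ratio at least $\ln\Delta-\ln\ln\ln\Delta-5$. This holds even on bipartite graphs with a given 2-coloring.*

In the hard graphs, most nodes have degree about $\ln^2\Delta$. This degree is large enough for sampling with and without replacement to have nearly the same cost. It is also small enough to leave an algorithm few useful choices.

## 6 Conclusion

With random features, the optimal ratio of GNNs for the minimum dominating set problem is $\ln\Delta-\ln\ln\ln\Delta\pm O(1)$. Port numbers, multiset aggregation, and 2-colorings change it by at most a constant. The result is asymptotic, and our constants $C$ and $\Delta_0$ are large. As in [23], it concerns the existence of parameters and does not address training. We do not know whether polynomial-time algorithms can save more than GNNs by an unbounded amount.

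## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[2] S. Amiri and S. Siebertz. Almost optimal constant-round approximation of dominating set in graph classes with excluded minors. arXiv:2610.09618.

[3] Á. Backhausz, B. Gerencsér, and V. Harangi. Entropy inequalities for factors of IID. arXiv:1706.04937.

[4] Á. Backhausz and B. Szegedy. On large girth regular graphs and random processes on trees. arXiv:1406.4420.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[6] G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. arXiv:2106.02129.

[7] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. Inf. Comput., 2008.

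[8] R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. STOC, 1997.

[9] M. Fürer and H. Yu. Packing-based approximation algorithm for the $k$-set cover problem. arXiv:1109.3418.

[10] D. Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. PNAS, 2023.

[11] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. arXiv:1304.1831.

[12] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[13] S. Janson. The probability that a random multigraph is simple, II. J. Appl. Probab., 2014.

[14] D. S. Johnson. Approximation algorithms for combinatorial problems. J. Comput. Syst. Sci., 1974.

[15] J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. 6th Prague Conference on Information Theory, 1973.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. SODA, 2006.

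[17] T. Le and M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.

[18] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[19] L. Lovász. On the ratio of optimal integral and fractional covers. Discrete Math., 1975.

[20] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.

[21] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.

[22] M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. arXiv:1402.0485.

[23] R. Sato, M. Yamada, and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS, 2019.

[24] R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. SDM, 2021. arXiv:2002.03155.

[25] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.

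## A Proofs

### A.1 Simulation

**Proof of Theorem 1.** Each layer of a network takes one communication round, which gives the first statement.

For the converse, let the algorithm use $r$ rounds. Give each node a uniformly random name in $\{1,\dots,M\}$, and one further uniform number in this set for each random choice. The nodes exchange names. They then flood records consisting of a name, its random numbers, and the neighboring names. Flooding needs only broadcasts and set unions.

If the names within distance $r+1$ of $v$ are distinct, then $v$ can reconstruct its neighborhood and simulate the algorithm. It orders ports by name and rounds probabilities to multiples of $1/M$. Otherwise $v$ gives an arbitrary output. This simulation can be coupled with an exact run so that each output differs with probability at most $\epsilon_M$, where $\epsilon_M\to0$ uniformly over $\mathcal F(\Delta)$.

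In one last round, every undominated node joins the output. The result is always a dominating set. Its expected size exceeds that of the exact run by at most
$$(\Delta+2)\epsilon_M|V|\le(\Delta+2)^2\epsilon_M\mathrm{OPT}(G).$$
Given the features, the procedure is deterministic and uses only set aggregation. By Section 3.2, all four classes implement it. ∎

### A.2 Reduction to the Remaining LP

A *block* is a subset of a closed neighborhood. Let $U_t$ be the set $U$ at time $t\in[0,T]$. Within a phase, the process can be described by giving each block $B$ a clock of rate $y_B$, whose rings replace $U$ by $U\setminus B$. These rates depend only on the set $U$ at the start of the phase, and
$$\sum_{B\ni e}y_B=1\qquad(e\in U_t).\tag{1}$$
Write $x_B$ for the rates in the first phase, and put $\tau=\sum_Bx_B\le(1+1/T)\tau^*(V)$. Set $w=w_t=\exp(t-T)$. Then $w_t\mathbf 1[e\in U_t]$ is a martingale, and
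$$\mathbb E\,w_t|U_t|=|V|/k\le\tau.\tag{2}$$

Fix $\theta=10^{-3}$ and $\kappa=\theta/20$. Throughout, $q_0$ is first chosen small enough, and then $k$ is assumed large enough. The letter $C$ denotes absolute constants.

**Lemma 6.** *For $1\le j\le J$, we have $\mathbb E\,\tau^*(U_{T-j})\le(\exp(j)/L)^\kappa\,\tau$.*

Lemma 6 is proved in Sections A.3 and A.4.

**Proof of Theorem 3 and Corollary 4.** Every node deleted from $U$ is dominated, so the output is feasible. By (2) and Lemma 6, its expected size is at most
$$\tau\Big(T-J+2\sum_{j=1}^J(\exp(j)/L)^\kappa+1\Big)=(T-\ln L+O(1))\,\tau .$$
This is the claimed bound.

The covers can be computed locally [16]. For completeness, here is a direct argument. Consider
$$\Psi(y)=y(V)+M\sum_{e\in U}(1-y(N[e]))_+^2,\qquad y\ge0 .$$
Its gradient is local and $2Mk^2$-Lipschitz. A minimizer $y^\circ$ has entries at most $1$, so $\|y^\circ\|_2^2\le\Psi(y^\circ)\le\tau^*(U)$. After $r$ steps of projected gradient descent from $0$, the error in $\Psi$ is at most $Mk^2\|y^\circ\|_2^2/r$ [5, Theorem 3.1]. Now add the deficit $(1-y(N[e]))_+$ to $y_e$ for each $e\in U$. Since $s\le Ms^2+1/(4M)$ and $|U|\le k\tau^*(U)$, the resulting cover has weight at most
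$$\big(1+Mk^2/r+k/(4M)\big)\tau^*(U).$$
Thus suitable $M$ and $r$ depend only on $k$.

In each phase, a node only needs to draw whether its clock rings and which members of its neighborhood it deletes. So the algorithm is local and finitary.

For set cover, replace the closed neighborhoods by the given sets, and finish by choosing one set for each element of $U_T$. The proof of Lemma 6 applies without change. ∎

### A.3 A Potential Function

Fix $j$, and put
$$t^*=T-j,\qquad u=\exp(j),\qquad q=u/L\le q_0 .$$
A family of martingales $(g_e(t))_{e\in V}$ on a subinterval of $[0,t^*]$ is *admissible* if
$$0\le g_e\le uw\,\mathbf 1[e\in U_t]\quad\text{and}\quad g(B)\le1\ \text{ for every block }B .$$
By (1), such a family satisfies $g(V)=\sum_Bx_Bg(B)\le\tau$.

All our martingales are conditional expectations of functions of $U$ at finitely many fixed times. Recording $U$ at those times and at the phase boundaries gives a finite-state Markov process. In each state, $g_e$ is piecewise smooth in $t$. The *drift* of a function of time and state is its time derivative plus the sum of its jumps weighted by their rates. The functions below are piecewise Lipschitz in time, so Dynkin's formula applies. Derivative statements are meant for almost every $t$.

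If $g_e>0$, let $\gamma_e^B$ be the factor by which a ring of $B$ multiplies $g_e$. Terms with $g_e=0$ are omitted. We have $\gamma_e^B=0$ for $e\in B$, and the martingale property gives
$$\partial_t\ln g_e=-\sum_By_B(\gamma_e^B-1).\tag{3}$$

From now on, $S$ is a random block with law $x_S/\tau$, independent of the process. Define the codegree $c(e,b)=\sum_{B\ni e,b}x_B$. A pair $(e,b)$ is *$\delta$-light* if $c(e,b)<\delta$. Light pairs will contribute the error term
$$\mathcal E_\delta=\sum_By_B\sum_{e\in S}\ \sum_{\substack{b\in B\cap S\\ c(e,b)<\delta}}g_eg_b\,|\gamma_e^B-1| .$$

**Lemma 7.** *If $g$ is admissible on an interval $I$ and $\delta|I|\le1$, then $\mathbb E\int_I\mathcal E_\delta\,dt\le L\sqrt{\delta|I|}$.*

**Proof.** Put $v_e(B)=\sum_{b\in B:\,c(e,b)<\delta}c(e,b)g_b$. Then $v_e(B)\le\delta$. By (1),
$$\sum_By_Bv_e(B)\le\sum_bc(e,b)g_b=\sum_{B\ni e}x_Bg(B)\le1 .$$
The average of $\mathcal E_\delta$ over $S$ is $\tau^{-1}\sum_{e,B}y_Bg_e|\gamma_e^B-1|v_e(B)$. The terms with $e\in B$ sum to at most $\delta$.

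By (1) and (3), the drift of $g_e^2/w$ is $(g_e^2/w)\sum_{B\not\ni e}y_B(\gamma_e^B-1)^2$. Since $\sum_eg_e^2/w\le u\tau$, we get
$$\mathbb E\int_I\sum_e\sum_{B\not\ni e}y_B\frac{g_e^2}{w}(\gamma_e^B-1)^2\,dt\le u\tau .$$
By (2), we also have
$$\mathbb E\int_I\sum_{e\in U_t}\sum_By_B\,w\,v_e(B)^2\,dt\le\delta|I|\tau .$$
The Cauchy–Schwarz inequality bounds the total by $\delta|I|+\sqrt{u\delta|I|}\le L\sqrt{\delta|I|}$. ∎

A *$\lambda$-kernel* is a symmetric matrix $K$ on $S$ with entries in $[1/\lambda,1]$ and diagonal $1$. For $F\in\mathbb R_{\ge0}^S$, define
$$Z_K(F)=\max_{a\in\mathbb R_{\ge0}^S}\sum_{e\in S}F_e\,\psi_e(a)^\theta,\qquad \psi_e(a)=a_e\exp\big(1-(Ka)_e\big).$$
Informally, $Z_K(F)$ is large when $F$ has substantial weight on elements that are weakly related under $K$.

**Lemma 8.** *The maximum is attained and is nondecreasing in $F$. Moreover:*

1. *$Z_K(F)\le F(S)$ and $Z_K(F)\le F(S)^{1-\theta}(\lambda\max_eF_e)^\theta$.*
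2. *If $F$ has at most $M$ nonzero entries, then $Z_K(F)\ge M^{-\theta}F(S)$.*
3. *If $K'\le sK$ entrywise, then $Z_{K'}(F)\ge s^{-\theta}Z_K(F)$.*
4. *Suppose $Z_K(F)>0$. For a maximizer $a$, the probability vector $\omega_e=F_e\psi_e(a)^\theta/Z_K(F)$ satisfies $\omega_b=a_b(K\omega)_b$. In particular, $\omega_b\le a_b\le\lambda\omega_b$.*

**Proof.** We have $\psi_e\le a_e\exp(1-a_e)\le1$ and $\sum_e\psi_e\le a(S)\exp(1-a(S)/\lambda)\le\lambda$. These bounds give attainment and, with Hölder's inequality, part 1. For part 2, take $a=1/M$ on the support of $F$ and $0$ elsewhere. For part 3, replace $a$ by $a/s$. For part 4, differentiate with respect to $\ln a_b$ if $a_b>0$. If $a_b=0$, both sides vanish. ∎

The next lemma is the core of the upper bound. It shows that a high power of the normalized potential is a submartingale, up to the error from light pairs.

**Lemma 9.** *Let $g$ be admissible, let $\lambda\ge4$, and let $K$ be a $\lambda$-kernel. Consider either of the following settings.*

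**(I)** *$\lambda$ and $K$ are constant in time, and $K(e,b)=1$ unless $(e,b)$ is $\delta$-light. Put*
$$F_e=g_e,\qquad Y=w^{-\theta}Z_K(F).$$

**(II)** *The process is in its first phase, and $g_e\le Aw$ for a constant $A$. Both $\lambda$ and $K$ vary smoothly, with $\partial_t(\lambda K(e,b))\le\lambda c(e,b)$. Also $K(e,b)\ge1/2$ unless $(e,b)$ is $\delta$-light. Put*
$$F_e=g_e^2/(Aw),\qquad Y=(A\lambda w)^{-\theta}Z_K(F).$$

*At a time and state with $Y>0$, let $\varphi$ be a convex nondecreasing $C^1$ function such that $\varphi(s)$ is a positive multiple of $s^\lambda$ on $[0,Y]$. With $\varphi$ held fixed, the drift of $\varphi(Y)$ is at least*
$$-\lambda^2Q^3\varphi(Y)\,\mathcal E_\delta,\qquad\text{where } Q=(3\lambda uw)^\theta/Z_K(F).$$

When $Y=0$, the functions of $Y$ used below are at their minimum, so their drift is nonnegative.

**Proof.** Take $a$ and $\omega$ from Lemma 8(4), and discard the elements with $\omega_e=0$. For a block $B$, write $\gamma_e=\gamma_e^B$, and let $Y'$ be the value of $Y$ after $B$ rings. With all sums restricted to the support of $\omega$, define
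$$m=\omega(B),\qquad \alpha=a(B),\qquad \bar\gamma=\sum_e\omega_e\gamma_e,\qquad s_e=\sum_{b\in B}K(e,b)a_b,$$
$$\ell_e=\lambda\sum_{b\in B:\,c(e,b)<\delta}\omega_b,\qquad E_B=\sum_e\omega_e|\gamma_e-1|\,\ell_e,$$
$$\xi_B=\begin{cases}\theta m+\bar\gamma-1&\text{in (I)},\\ \theta m(1+\alpha)+m+2(\bar\gamma-1)&\text{in (II)}.\end{cases}$$

*Step 1: Motion between rings.* We claim that
$$\partial_t\ln Y\ge-\sum_By_B\xi_B.\tag{4}$$
By (1), $\sum_By_Bm=1$. In (I), keep $a$ fixed and apply (3).

In (II), let $a$ vary in proportion to $\lambda$. Then $\partial_t\ln(\psi_e/\lambda)\ge-\sum_bc(e,b)a_b$. Since $y_B=x_B$ in the first phase, $\sum_{e,b}\omega_ec(e,b)a_b=\sum_By_Bm\alpha$. Finally, $\partial_t\ln F_e=-1-2\sum_By_B(\gamma_e^B-1)$. Together these give (4).

*Step 2: Reduction to one block.* Put $\Gamma(s)=\frac s4\min(\lambda s,1)$. We will prove
$$Y'/Y\ge1+\xi_B-\Gamma\big((-\xi_B)_+\big)-E_B.\tag{5}$$
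We first show that (5) implies the lemma. For $s\ge0$,
$$(1-s)_+^\lambda-1+\lambda s\ge\lambda\Gamma(s).$$
Indeed, for $s\le1/\lambda$, Taylor's formula bounds the left side below by $\lambda(\lambda-1)s^2/3\ge\lambda^2s^2/4$. For larger $s$, use convexity.

If $\xi_B<0$, combine this inequality with (5) and the fact that $s\mapsto s_+^\lambda$ is $\lambda$-Lipschitz on $(-\infty,1]$. If $\xi_B\ge0$, combine (5) with the tangent line of $\varphi$ at $Y$. In both cases,
$$\varphi(Y')-\varphi(Y)\ge\lambda\varphi(Y)(\xi_B-E_B).$$
By (4), the drift is at least $-\lambda\varphi(Y)\sum_By_BE_B$.

Now $\psi_e\le3\lambda\omega_e$ and $F_e\le g_e\le g_e^{1-\theta}(uw)^\theta$. Hence $\omega_e\le Q^{1/(1-\theta)}g_e$. Since $Q\ge1$ by Lemma 8(1), we get $\sum_By_BE_B\le\lambda Q^3\mathcal E_\delta$, as required.

*Step 3: Estimates common to both settings.* Fix $B$, and write $\xi=\xi_B$ and $E=E_B$. If $m=0$, keeping the same $a$ gives $Y'/Y\ge1+\xi$. So assume $m>0$. Lemma 8(4) gives
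$$\sum_e\omega_es_e=m,\qquad \alpha\le\lambda m,\qquad \frac{\alpha-\ell_e}{2}\le s_e\le\alpha.\tag{6}$$
In (I), we have the stronger bound $s_e\ge\alpha-\ell_e$. Since $\gamma_e=0$ on $B$, we have $E\ge\sum_{e\in B}\omega_e(\alpha-2s_e)\ge m(\alpha-2)$. Thus
$$\alpha>3\ \Longrightarrow\ E\ge m\alpha/3.\tag{7}$$
Let $R=\{e\notin B:\ell_e\le\alpha/2\}$. Then
$$\sum_{e\notin B\cup R}\omega_e|\gamma_e-1|\le2E/\alpha.\tag{8}$$
Setting $a$ to zero on $B$ multiplies $\psi_e$ by $\exp(s_e)$ for $e\notin B$. Therefore
$$Y'/Y\ge\sum_e\omega_e\gamma_e^p(1+\theta s_e),\tag{9}$$
where $p=1$ in (I) and $p=2$ in (II).

*Step 4: Proof of (5) in setting (I).* If $\alpha>3$, then (7) and (9) give $Y'/Y\ge\bar\gamma\ge1+\xi-E$. So assume $\alpha\le3$, and put $\eta=1-\bar\gamma$. Since $|s_e-\alpha|\le\ell_e$,
$$\Big|\sum_e\omega_e\gamma_es_e-(m-\alpha\eta)\Big|\le E.\tag{10}$$
Hence $Y'/Y\ge1+\xi-\theta\alpha\eta-\theta E$. This proves (5) if $\eta\le0$.

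If $\eta\ge m/20$, then $-\xi\ge\eta/2$ and $\alpha\le40\min(\lambda|\xi|,1)$. Thus $\theta\alpha\eta\le\Gamma(|\xi|)$, and (5) follows again.

It remains to treat $0<\eta<m/20$. Here we also increase $a$ on $R$. On functions on $R$, consider the operator $(Ph)_e=\sum_{b\in R}K(e,b)a_bh_b$. It is a strict contraction in $L^1(\omega)$, because $m>0$ implies
$$\sum_{e\in R}\omega_eK(e,b)a_b<a_b(K\omega)_b=\omega_b .$$
Let $h=\beta\sum_{i\ge0}P^i\mathbf 1$ on $R$ and $h=0$ elsewhere. Choose $\beta>0$ so that $\beta+\sum_ba_bh_b=1$. For every $e$, put
$$\chi_e=h_e-\sum_bK(e,b)a_bh_b .$$
Then $0\le h\le1$, $\chi=\beta$ on $R$, and $|\chi-\beta|\le1$ everywhere. By Lemma 8(4), $\sum_e\omega_e\chi_e=0$.

For $e\in R$, we have $\sum_{b\in B}K(e,b)\omega_b\ge m-\ell_e/\lambda\ge m/2$. Consequently,
$$\sum_{b\in B}\omega_b(\beta-\chi_b)\ge\beta m+\frac m2\sum_ea_eh_e\ge\frac m2 .$$
With (8), this gives
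$$\sum_e\omega_e\gamma_e\chi_e=-\beta\eta+\sum_e\omega_e(\gamma_e-1)(\chi_e-\beta)\ge-\eta+\frac m2-\frac{2E}\alpha .$$
Since $s_e\ge\alpha/2$ on $R$, (10) gives
$$\alpha^2\sum_e\omega_e\gamma_eh_e^2\le2\alpha(m+E)\le2\alpha m+6E .$$

Now use the vector that is $0$ on $B$ and $a_e(1+\alpha h_e/4)$ elsewhere. For $e\notin B$, it increases $\ln\psi_e$ by at least $s_e+\alpha\chi_e/4-\alpha^2h_e^2/32$. By (10) and the last two estimates,
$$Y'/Y\ge\bar\gamma+\theta\Big(m+\alpha\Big(\frac m{16}-\frac{5\eta}4\Big)-2E\Big)\ge1+\xi-E .$$

*Step 5: Proof of (5) in setting (II).* Put $\zeta=\sum_{e\notin B}\omega_e(\gamma_e-1)^2$. Then
$$\sum_e\omega_e\gamma_e^2=1+2(\bar\gamma-1)+m+\zeta .$$
For $e\notin B$, we have $(\gamma_e^2-1)s_e\ge-(\gamma_e-1)^2-s_e^2$. By (6), both $\sum_e\omega_es_e^2$ and $\sum_{e\in B}\omega_es_e$ are at most $m\alpha$. Hence $\sum_e\omega_e\gamma_e^2s_e\ge m-2m\alpha-\zeta$, and (9) gives
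$$Y'/Y\ge1+\xi+(1-\theta)\zeta-3\theta m\alpha .$$
This proves (5) if $\zeta\ge4\theta m\alpha$ or $E\ge3\theta m\alpha$.

Otherwise $\alpha\le3$ by (7). Also $\omega(R)\le4m/\alpha$ by (6). The Cauchy–Schwarz inequality and (8) now give
$$\sum_{e\notin B}\omega_e|\gamma_e-1|\le\sqrt{4\zeta m/\alpha}+2E/\alpha\le(4\sqrt\theta+6\theta)m\le m/7 .$$
So $\xi\le4\theta m-m+2m/7\le-m/2$. It follows that
$$\Gamma(|\xi|)\ge\frac m8\min(\lambda m/2,1)\ge\frac{m\alpha}{24}\ge3\theta m\alpha,$$
which proves (5). ∎

### A.4 Proof of Lemma 6

Let $z$ be an optimal dual solution for $U_{t^*}$, chosen as a function of that set. Thus $z\ge0$ is supported on $U_{t^*}$, $z(B)\le1$ for all blocks, and $z(V)=\tau^*(U_{t^*})$. Let $g_e(t)$ be the conditional expectation of $z_e$ given the history up to time $t$. An element of $U_t$ survives until $t^*$ with probability $uw_t$, so $g$ is admissible.

Suppose, for a contradiction, that $\mathbb E\,z(V)>q^\kappa\tau$.

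*Step 1: A schedule.* Let $n_*=\lfloor\log_2u\rfloor$. For $0\le n\le n_*$, let $\lambda_n=2^{i_n}$ be the largest power of two not exceeding $\sqrt{uL/2^n}$. Then $\sqrt L/2\le\lambda_n\le L$. For $2\le i<i_n$, put
$$W_{n,i}=q^{-1/4}(n+1)2^i+(\ln L)^3 .$$
Create one time window for each pair $(n,i)$. Place the windows consecutively in lexicographic order, with the last one ending at $T-J$. Working backward, give window $(n,i)$ the length
$$D_{n,i}=\exp(W_{n,i})\cdot(T-\text{its right endpoint}).\tag{11}$$
We have
$$\sum_{n,i}W_{n,i}\le Cq^{1/4}L+C(\ln L)^5\le L/4 .$$
So the distance from the start of the first window to $T$ is
$$J\prod_{n,i}\big(1+\exp W_{n,i}\big)\le J\exp(L/2)\le T .$$
All windows therefore lie in the first phase. Let $[t_n,t_{n+1}]$ be the union of the windows with first index $n$.

*Step 2: Choosing a scale.* For each $e$, let $\nu(e)$ be the least $n\ge0$ with $g_e(t_{n+1})\le2^{n+1}w_{t_{n+1}}$. It exists because $2^{n_*+1}\ge u$. The event $\nu(e)=n$ is determined at time $t_{n+1}$, so
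$$\sum_n\mathbb E\big[g_e(t_{n+1})\mathbf 1[\nu(e)=n]\big]=\mathbb E z_e .$$
Hence we can fix an $n$ such that
$$\sum_e\mathbb E\big[g_e(t_{n+1})\mathbf 1[\nu(e)=n]\big]\ge v\tau,\qquad\text{where } v=\frac{q^\kappa}{2(n+1)^2}.$$
On $[t_n,t_{n+1}]$, let $\tilde g_e$ be the martingale with terminal value $g_e(t_{n+1})\mathbf 1[\nu(e)=n]$. Put $A=2^{n+1}$. Then $\tilde g$ is admissible, $\tilde g_e\le\min(g_e,Aw)$, and $\mathbb E\,\tilde g(S)\ge v$.

At time $t_n$, let $M=Aw\,|\{e\in S:\tilde g_e>0\}|$. If $n\ge1$, every element counted here has $g_e>2^nw$, so $M\le2$. If $n=0$, then $\mathbb EM\le2\,\mathbb E\,w|S\cap U_{t_n}|\le2$.

Since $\tilde g(S)\le1$, we have $\tilde g(S)\ge v/2$ with probability at least $v/2$. By Markov's inequality, the following event at time $t_n$ therefore has probability at least $v/4$:
$$\tilde g(S)\ge v/2\quad\text{and}\quad M\le8/v.\tag{12}$$

*Step 3: Raising the potential.* We drop the index $n$ from $W_{n,i}$ and $D_{n,i}$. Put $r_i=(\ln2)/D_i$. These numbers increase with $i$ and are at most $1$.

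At time $t_n$, set $\lambda=4$ and let $K$ be the all-ones matrix. During window $i$, let $\lambda$ grow at logarithmic rate $r_i$, from $2^i$ to $2^{i+1}$. Let $\lambda K(e,b)$ grow at the same logarithmic rate if $c(e,b)\ge r_i$, and keep it constant otherwise.

A pair with $c(e,b)\ge r_{i-1}$ has grown in every earlier window, so it has $K(e,b)\ge1/2$ throughout window $i$. Setting (II) of Lemma 9 therefore applies to $\tilde g$, with $\delta=r_{i-1}$ for $i>2$ and $\delta=0$ for $i=2$. Let $Y$ be the corresponding potential. By Lemma 8(1), $Y\le1$.

At time $t_n$, Lemma 8(2) and the Cauchy–Schwarz inequality give $Y\ge4^{-\theta}\tilde g(S)^2M^{-1-\theta}$ whenever $M>0$. On the event (12), this is at least $v^4/512$. Put $\varepsilon=v^5/4096$ and $X=(Y/\varepsilon)^\lambda$. At time $t_n$ we then have $\mathbb EY\ge2\varepsilon$, and hence $\mathbb EX\ge16$. Note that
$$\ln(1/\varepsilon)\le C(n+1)\ln(1/q).\tag{13}$$

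In Lemma 9 we have $Q\le L/Y$, so $\lambda^2Q^3X\le L^5\varepsilon^{-\lambda}$. Including the change in the exponent, the drift of $X$ in window $i$ is at least
$$r_iX\ln X-L^5\varepsilon^{-2^{i+1}}\mathcal E_\delta .$$
The error term vanishes for $i=2$. For $i>2$, (11) gives $\delta D_i\le\exp(-W_{i-1})$. By Lemma 7 and (13), the expected error over the window is at most
$$L^6\varepsilon^{-2^{i+1}}\exp(-W_{i-1}/2)\le1/L .$$
These errors sum to at most $1$. By Jensen's inequality, $\mathbb E[X\ln X]\ge0$ as long as $\mathbb EX\ge1$. Since $\mathbb EX$ is continuous in time, it stays at least $15$ on $[t_n,t_{n+1}]$. As $X\le\varepsilon^{-\lambda_n}$, at time $t_{n+1}$ we have
$$\Pr(Y\ge\varepsilon)\ge\varepsilon^{\lambda_n}.$$

We have $\tilde g_e^2/(Aw)\le g_e$ and $A\lambda_n\ge2^{n/2}uq^{-1/2}$. So on the event $Y\ge\varepsilon$,
$$w^{-\theta}Z_K(g)\ge\varepsilon(A\lambda_n)^\theta\ge\frac{2^{n\theta/2}}{C(n+1)^{10}}\,q^{5\kappa-\theta/2}u^\theta\ge2u^\theta.\tag{14}$$
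The last inequality holds for small $q_0$, because $5\kappa-\theta/2=-\theta/4$ and $\inf_n2^{n\theta/2}(n+1)^{-10}>0$.

*Step 4: Repeated doubling.* Put $\delta=r_{i_n-1}$, $W=W_{i_n-1}$, and $I=[t_{n+1},t^*]$. By (11), $\delta|I|\le\exp(-W)$.

For $0\le l\le l_*:=\lceil\log_2L\rceil$, put $\mu_l=\max(4,2^{-l}\lambda_n)$. Let $K_l$ equal $1/\mu_l$ on $\delta$-light pairs and $1$ on all other pairs. Define
$$Y_l=w^{-\theta}Z_{K_l}(g),\qquad b_l=2^{l+1}u^\theta .$$
Lemma 8 gives
$$Y_l\le(\mu_lu)^\theta\le L,\qquad Y_l(t^*)\le u^\theta,\qquad Y_{l+1}\ge Y_l/2.\tag{15}$$
The kernel $K_0$ is entrywise at most the final kernel of Step 3. By (14), $Y_0(t_{n+1})\ge b_0$ with probability at least $\varepsilon^{\lambda_n}$.

Set $\sigma_0=t_{n+1}$ on that event and $\sigma_0=\infty$ otherwise. Let $\sigma_{l+1}$ be the first time in $[\sigma_l,t^*]$ at which $Y_l\ge4b_l$, or $\infty$ if there is none. By (15), $Y_l(\sigma_l)\ge b_l$ whenever $\sigma_l<\infty$. Write $p_l=\Pr(\sigma_l<\infty)$.

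Let $\varphi(s)=(s/b_l)^{\mu_l}$ for $s\le4b_l$, and continue $\varphi$ along its tangent line beyond that point. By (15), $\varphi(Y_l)\le4^{\mu_l}L^2$ always, and $\varphi(Y_l(t^*))\le1/16$. Between $\sigma_l$ and $\sigma_{l+1}$, setting (I) of Lemma 9 applies with $Q\le L/Y_l$. It bounds the drift of $\varphi(Y_l)$ below by $-L^54^{\mu_l}\mathcal E_\delta$. Optional stopping and Lemma 7 give
$$4^{\mu_l}L^2\,p_{l+1}+\frac{p_l}{16}\ge p_l-L^64^{\lambda_n}\exp(-W/2).\tag{16}$$

Put $p_*=\varepsilon^{\lambda_n}\prod_{l<l_*}(2\cdot4^{\mu_l}L^2)^{-1}$. By (13),
$$\ln(1/p_*)\le C(n+1)\lambda_n\ln(1/q)+C(\ln L)^2 .$$
On the other hand, $W=\frac12q^{-1/4}(n+1)\lambda_n+(\ln L)^3$. So the error term in (16) is at most $p_*/4$. By induction on $l$,
$$p_{l+1}\ge\frac{p_l}{2\cdot4^{\mu_l}L^2}\ge p_*\qquad(l<l_*).$$
Thus $Y_{l_*}$ reaches $b_{l_*}>L$ with positive probability. This contradicts (15). ∎

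### A.5 The Lower Bound

In this section, put $d=\Delta-1$, $T=\ln d$, and $f=\lceil T^2\rceil$. A *layered graph* is a simple graph with $N$ *set nodes*, $Nd/f$ *element nodes*, and $N/d$ *hubs*, with exactly the following adjacencies:

- Each element node is adjacent to $f$ set nodes.
- Each hub is adjacent to $d$ set nodes.
- Each set node is adjacent to $d$ element nodes and one hub.

Such a graph has maximum degree $\Delta$. We supply the 2-coloring that separates the set nodes from the rest.

**Lemma 10.** *There are layered graphs of arbitrarily large girth with $\mathrm{OPT}\le N/f+N/d$.*

**Proof.** Start with set nodes $(i,j)$ for $1\le i\le f$ and $1\le j\le d$. For each $j$, add $d$ element nodes adjacent to all the nodes $(i,j)$. For each $i$, add one hub adjacent to all the nodes $(i,j)$. The hubs and the nodes $(1,j)$ form a dominating set of the stated size.

Every finite graph has finite covering graphs of arbitrarily large girth, by the residual finiteness of free groups. The preimage of this dominating set in a covering graph is dominating and has the same density. ∎

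Fix an $r$-round algorithm with ratio $\rho$, and run it with uniformly random port orders. The *seed* of a node consists of its randomness and its port order.

From the output $D$, form a set $\mathcal C$ of set nodes. Keep the set nodes of $D$, and replace each element node of $D$ by its neighbor at port $1$. Then $|\mathcal C|\le|D|$, and every element node has a neighbor in $\mathcal C$.

Call a set node *tree-like* if its ball of radius $r+2$ is a tree. All tree-like nodes belong to $\mathcal C$ with the same probability $p$. Put $t=pf$. By Lemma 10,
$$\rho\ge\frac{t}{1+f/d}.\tag{17}$$

We will perform $M$ coupled runs. The $M$-tuples of seeds are independent across nodes and are generated by the same rule at each node. Let $\pi$ be the law on $\{0,1\}^M$ of the membership vector of a tree-like node. Let $\beta(\pi)$ be the probability that $f$ independent samples from $\pi$ have a common zero coordinate. Write $H$ for entropy with natural logarithms. The next lemma follows the counting argument of [3, 4, 22].

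**Lemma 11.** $H(\pi)\ge(d/f)\,\beta(\pi)$.

**Proof.** Let $N\to\infty$ through multiples of $fd$. Fix the hub edges. Match the remaining $Nd$ half-edges of the set nodes uniformly at random to those of the element nodes. The degrees are bounded, so this bipartite configuration model is simple with probability bounded away from zero [13]. Exploring a ball of bounded radius closes a cycle with probability $O(1/N)$. Hence the expected number of set nodes that are not tree-like is $O(1)$.

Call a labeling of the set nodes by $\{0,1\}^M$ *valid* if, at every element node, the $f$ neighboring labels have no common zero coordinate. On a simple outcome, the $M$ runs produce a valid labeling. Each label is independent of all but boundedly many others. By Chebyshev's inequality, with probability bounded away from zero there is a valid labeling whose empirical law is $\pi+o(1)$.

Now fix an empirical law $\pi'$. At most $\exp(NH(\pi'))$ labelings have this law. For each of them, the labels arriving at the $Nd$ element half-edges are distributed as independent samples from $\pi'$, conditioned on having empirical law $\pi'$. The conditioning event has probability at least $(Nd+1)^{-2^M}$. So the labeling is valid with probability at most
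$$(Nd+1)^{2^M}(1-\beta(\pi'))^{Nd/f}.$$
There are polynomially many empirical laws. The expected number of valid labelings with law $\pi+o(1)$ is therefore at most
$$\exp\big(N\,[H(\pi)-(d/f)\beta(\pi)+o(1)]\big).$$
This quantity cannot tend to zero, which proves the lemma. ∎

**Proof of Theorem 5.** By (17), we may assume $t\le T$. Then $p\le1/2$, and
$$(1-p)^f\ge\exp(-t-t^2/f)\ge\exp(-t-1).\tag{18}$$
Lemma 11 with $M=1$ gives $t\ge T-1-\ln f\ge T/2$. Put $h=\lceil\log_2T\rceil$. For large $\Delta$, we have $2h<t(1-p)$.

*The coupling.* Consider two runs in which, independently at each node, the two seeds are shared with probability $\sigma$ and are independent otherwise. For a tree-like node $v$, let
$$\phi(\sigma)=f\cdot\Pr(v\in\mathcal C,\ v\notin\mathcal C').$$
This is a polynomial with $\phi(1)=0$ and $\phi(0)=t(1-p)$. By continuity, there are $1=\sigma_0>\sigma_1>\dots>\sigma_h>0$ with $\phi(\sigma_i)=2i$.

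Index $M=2^h$ runs by the leaves of a complete binary tree of height $h$. Independently at each node of the graph, generate seeds down this tree. The root draws a fresh seed. Each child of a vertex at height $i$ copies its parent's seed with probability $\sqrt{\sigma_i/\sigma_{i-1}}$, and otherwise draws a fresh seed. Two runs whose lowest common ancestor has height $i$ are then coupled with parameter $\sigma_i$.

*The entropy is small.* Order the leaves from left to right. Exactly $2^{h-i}$ consecutive pairs have their lowest common ancestor at height $i$. The two membership bits of such a pair differ with probability $4i/f$. The membership vector is determined by its first bit and these differences. A bit with mean $s\ge1/f$ has entropy at most $s(1+\ln f)$. Hence
$$H(\pi)\le\Big(t+\sum_{i=1}^h4i\,2^{h-i}\Big)\frac{1+\ln f}{f}\le\frac{9\cdot2^h(1+\ln f)}f .$$

*A common zero is likely.* A given coordinate is zero in all $f$ samples with probability $(1-p)^f$. For two coordinates whose lowest common ancestor has height $i$, this happens for both with probability
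$$(1-p-2i/f)^f\le(1-p)^f\exp(-2i).$$
Each leaf has $2^{i-1}$ such partners. The Bonferroni inequality and (18) give
$$\beta(\pi)\ge2^h(1-p)^f\Big(1-\sum_{i\ge1}2^{i-1}\exp(-2i)\Big)\ge2^{h-1}\exp(-t-1).$$

Lemma 11 now yields $d\exp(-t-1)\le18(1+\ln f)$. Since $\ln f=2\ln T+o(1)$,
$$t\ge T-\ln\ln T-1-\ln36-o(1).$$
The $o(1)$ term depends only on $\Delta$. Since $1+\ln36<5$, (17) gives $\rho\ge\ln\Delta-\ln\ln\ln\Delta-5$ for all sufficiently large $\Delta$. ∎
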